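\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[title]{appendix}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Double DiD Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the Double
Difference-in-Differences (DiD) design of \citet{Tsai} identifies the effect of a
staggered event in the presence of a second one. The proof always imputes the effect of
the \emph{earlier} event, whether or not that event is the target. The two formulas of
the design then follow from one equation: one is the imputed effect, and the other is
what remains of the combined effect. The same imputation step, applied to the untreated
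outcome, proves the first stage with covariates. No reduction to a single-event model is
needed, and no outside identification theorem is used.
\end{abstract}

Arkansas and Nebraska both raised their minimum wages in January 2015. Arkansas had
expanded Medicaid a year before, while Nebraska did so only in 2020. To separate the two
policies, the Double DiD design of \citet[Tsai hereafter]{Tsai} first identifies their
combined effect. It then applies a second DiD to Arkansas and an imputation formula to
Nebraska. Do these three steps need three different arguments?

\bigskip

This paper shows that one argument is enough. A parallel trend assumption can be written as
\[
\text{missing value} \;=\; \text{own value at the base period} \;+\; \text{change in the control group},
\]
and no anticipation makes the right side known. For the untreated outcome, this is the
first stage. For the effect of the earlier event, it is the second stage. In Nebraska the
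earlier event is the target and nothing is left to do. In Arkansas it is the confounder,
and I subtract its effect from the combined effect. This proves Tsai's main result
(Theorem~\ref{thm:main}) together with the first-stage result that supplies its inputs
(Theorem~\ref{thm:first}).

\bigskip

My contribution is the proof; the design and the theorems are Tsai's. The original proof,
the only one I know of, builds a subsample and a new family of potential outcomes for each
cohort. It verifies six assumptions of \citet[CS hereafter]{CS} in that model, matches four
moments with theirs, and invokes their identification theorem. It then carries out a
separate calculation for each order of the events. I replace the whole reduction,
including the theorem of CS, by one imputation and two orthogonality relations. This is the
larger saving. The two remaining calculations, which were already elementary, become a
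single equation.

\bigskip

The ingredients have precedents. The regression, weighting, and doubly robust moments, and
the reasons they agree, go back to \citet{HIT}, \citet{Abadie}, and \citet{SZ}. The view of
DiD as imputation is developed by \citet{BJS}. Closest to the second stage,
\citet{dCDH} estimate the effect of the second of two consecutive treatments by comparing
groups that adopted the first on the same date (Theorem 6 in their arXiv version). For
recurrent events, \citet{NK} isolates each occurrence by imputing the effects of earlier
ones from a linear model of effect growth. I use the same chronological viewpoint on
Tsai's two labelled events.

\section{Setup}\label{sec:setup}

There are periods $1,\dots,T$ and two irreversible events. Event 1 is the target and event 2
is the confounder. A unit has covariates $X$ and event dates
$G=(G^1,G^2)\in\{2,\dots,T,\infty\}^2$, where $\infty$ means never. A \emph{cohort} is a value
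of $G$ with positive probability. Potential outcomes $Y_t(g^1,g^2)$ are integrable, and we
observe $Y_t=Y_t(G)$. Write
\[
Y^0_t=Y_t(\infty,\infty),\qquad Y^1_t=Y_t(G^1,\infty),\qquad Y^2_t=Y_t(\infty,G^2).
\]
The combined effect and the effect of event $d\in\{1,2\}$ alone are
\[
ATT(g,t)=\E[Y_t-Y^0_t\mid G=g],\qquad ATT^d(g,t)=\E[Y^d_t-Y^0_t\mid G=g].
\]

\noindent The assumptions below are the parts of Tsai's assumptions that I use.
Appendix~\ref{app:match} gives the correspondence.

\begin{assumption}[No Anticipation]\label{ass:na}
For every cohort $s$ and period $u$,
\[
\E[Y_u\mid X,G=s]=
\begin{cases}
\E[Y^0_u\mid X,G=s] & \text{if } u<\min(s^1,s^2),\\
\E[Y^d_u\mid X,G=s] & \text{if } s^d\le u<s^{3-d}.
\end{cases}
\]
\end{assumption}

\noindent Averaging over $X$ shows that, between a cohort's two events, the combined effect
is the effect of the earlier one:
\begin{equation}\label{eq:between}
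ATT^d(s,u)=ATT(s,u)\qquad\text{if } s^d\le u<s^{3-d}.
\end{equation}

From here on, fix a cohort $g$ and a period $t\ge\min(g^1,g^2)$. The first stage compares
the disjoint groups $A$ and $N$ from the base period $a$, where
\[
A=\{G=g\},\qquad N=\{G^1>t,\ G^2>t\},\qquad a=\min(g^1,g^2)-1 .
\]

\begin{assumption}[Parallel Trends]\label{ass:pt}
For $a<u\le t$,
\[
\E[Y^0_u-Y^0_{u-1}\mid X,A]=\E[Y^0_u-Y^0_{u-1}\mid X,N].
\]
\end{assumption}

\begin{assumption}[Overlap]\label{ass:ov}
For some constant $K$, $P(A\mid X)\le K\,P(N\mid X)$ almost surely.
\end{assumption}

\noindent Under overlap, the law of $X$ in $A$ has a bounded density with respect to its law
in $N$. Conditional means computed in $N$ are therefore defined and integrable in $A$.

\bigskip

For the second stage, suppose $g^1\ne g^2$. Let $e$ be the \emph{earlier} event of cohort $g$
and $\ell$ the \emph{later} one, so that $g^e<g^\ell$. The control group and base period are
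\[
C=\{G^e=g^e,\ G^\ell>t\},\qquad b=g^\ell-1 .
\]

\begin{assumption}[Parallel Treatment Effects]\label{ass:pte}
If $g^\ell\le t$, then for every cohort $s$ in $C$,
\[
ATT^e(g,t)-ATT^e(g,b)=ATT^e(s,t)-ATT^e(s,b).
\]
\end{assumption}

\begin{assumption}[Additive Effects]\label{ass:add}
$ATT(g,t)=ATT^1(g,t)+ATT^2(g,t)$.
\end{assumption}

\noindent None of the five assumptions refers to which event is the target. This symmetry is
why one equation can serve both orders of the events.

\section{Identification}

The theorems carry the same numbers as in Tsai and are proved in Appendix~\ref{app:proofs}.

\subsection{The Bias from Ignoring the Second Event}

The first result motivates the design and is not used later. Suppose $g^1\le t$ and
$P(G^1>t)>0$. For a process $Z$, the single-event DiD is
\[
L(Z)=\E[Z_t-Z_{g^1-1}\mid G^1=g^1]-\E[Z_t-Z_{g^1-1}\mid G^1>t].
\]

\begin{theorem}\label{thm:bias}
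Suppose $L(Y^0)=0$, and suppose $ATT(s,u)$ equals $0$, $\alpha_1$, $\alpha_2$, or $\alpha$
according as cohort $s$ has had neither event, only event 1, only event 2, or both by period $u$.
Then
\[
L(Y)=\alpha_1+\alpha_2\Gamma+(\alpha-\alpha_1-\alpha_2)\,P(G^2\le t\mid G^1=g^1),
\]
where $\Gamma=P(g^1\le G^2\le t\mid G^1=g^1)-P(g^1\le G^2\le t\mid G^1>t)$.
\end{theorem}

\noindent Tsai calls the last two terms the omitted event bias and the interaction bias.

\subsection{Imputing the Untreated Outcome}

Let $\Delta Y=Y_t-Y_a$. Define the control regression $m(X)=\E[\Delta Y\mid X,N]$, the
propensity score $p(X)=P(A\mid X,A\cup N)$, and the weights
\[
w=\one_N\,\frac{p(X)}{1-p(X)},\qquad \omega=\frac{\one_A}{P(A)}-\frac{w}{\E[w]},
\]
with $w=0$ outside $N$. The four first-stage moments are
\begin{align*}
ATT_{or}(g,t)&=\E[\Delta Y-m(X)\mid A], & ATT_{ipw}(g,t)&=\E[\omega\,\Delta Y],\\
ATT_{dr}(g,t)&=\E[\omega\,(\Delta Y-m(X))], & ATT_{unc}(g,t)&=\E[\Delta Y\mid A]-\E[\Delta Y\mid N].
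\end{align*}

\begin{theorem}\label{thm:first}
Under Assumptions \ref{ass:na}, \ref{ass:pt}, and \ref{ass:ov},
\[
ATT(g,t)=ATT_{or}(g,t)=ATT_{ipw}(g,t)=ATT_{dr}(g,t).
\]
If Assumption \ref{ass:pt} is instead imposed without covariates, $ATT(g,t)=ATT_{unc}(g,t)$.
\end{theorem}

\noindent The proof uses only that $N$ is a union of cohorts with no event by period $t$. It
thus also covers never-treated controls, with $N=\{G=(\infty,\infty)\}$ throughout.

\subsection{Imputing the Effect of the Earlier Event}

Let $ATT_{id}$ be any moment that equals $ATT$, such as one from Theorem~\ref{thm:first}.
The two second-stage formulas are
\begin{align}
ATT^{imp}_{id}(g,t)={}&ATT_{id}(g,g^2-1)\notag\\
&+\E[ATT_{id}(G,t)-ATT_{id}(G,g^2-1)\mid G^1=g^1,\ G^2>t],\label{eq:imp}\\[4pt]
ATT^{did}_{id}(g,t)={}&ATT_{id}(g,t)-ATT_{id}(g,g^1-1)\notag\\
&-\E[ATT_{id}(G,t)-ATT_{id}(G,g^1-1)\mid G^2=g^2,\ G^1>t].\label{eq:did}
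\end{align}
Each expectation is a finite average over control cohorts, weighted by their shares.

\begin{theorem}[Double DiD]\label{thm:main}
Suppose $g^1\ne g^2$, $g^1\le t$, and $P(C)>0$. Under Assumptions \ref{ass:na},
\ref{ass:pte}, and \ref{ass:add},
\[
ATT^1(g,t)=
\begin{cases}
ATT_{id}(g,t) & \text{if } t<g^2,\\
ATT^{imp}_{id}(g,t) & \text{if } g^1<g^2\le t,\\
ATT^{did}_{id}(g,t) & \text{if } g^2<g^1.
\end{cases}
\]
\end{theorem}

\noindent The condition $P(C)>0$ says that $t$ precedes the largest value of $G^\ell$ among
units with $G^e=g^e$. For $e=1$ and $e=2$, these are exactly the ranges $t<\bar t^1$ and
$t<\bar t^2$ of the original theorem.

\section{Aggregation and Estimation}

The estimands are Tsai's, so the aggregation weights and plug-in estimators are unchanged.
Ordering the events does show a shortcut. Cohort $g$ and all cohorts $s$ in $C$ have their
first event at $g^e$. For $u\in\{b,t\}$, their unconditional first-stage moments therefore
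subtract the same control term $\E[Y_u-Y_a\mid G^1>u,G^2>u]$. These terms cancel in
\eqref{eq:did}, so that for $g^2<g^1\le t$,
\[
ATT^{did}_{unc}(g,t)=\E[Y_t-Y_b\mid A]-\E[Y_t-Y_b\mid C].
\]
The same cancellation holds for sample means in a balanced panel. Without covariates, this
branch of Double DiD is a single DiD of the kind used by \citet{dCDH}.

\section{Application: A Three-Period Example}\label{sec:example}

Let $T=3$, let $G$ be uniform on $\{2,3,\infty\}^2$, and take no covariates. With
$x_+=\max(x,0)$, set $Y_t(g)=(t-g^1+1)_++10\,(t-g^2+1)_+$. All five assumptions hold, and the
relevant combined effects are as follows.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Cohort $g$ & $(2,3)$ & $(2,\infty)$ & $(3,2)$ & $(\infty,2)$\\
\midrule
$ATT(g,2)$ & 1 & 1 & 10 & 10\\
$ATT(g,3)$ & 12 & 2 & 21 & 20\\
\bottomrule
\end{tabular}
\end{center}

\noindent In cohort $(2,3)$, the imputed period-3 effect of the earlier event is $1+(2-1)=2$,
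and this is the target effect. In cohort $(3,2)$, the same step gives $10+(20-10)=20$. That
is the confounder's effect, so the target effect is $21-20=1$.

\section{Discussion}

Each stage of Double DiD imputes what would have happened to a cohort had its history stopped
early: before its first event in the first stage, and before its second event in the second.
The controls are the units whose history, as of period $t$, did stop there. The labels
``target'' and ``confounder'' matter only in the last line of the proof. Additivity enters
only there too, and only when the confounder comes first. The argument concerns
identification and adds nothing to the existing results on inference.

\begin{appendices}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:bias}}

With $D^d_u=\one\{G^d\le u\}$, the hypothesis reads
\[
\E[Y_u-Y^0_u\mid G]=\alpha_1D^1_u+\alpha_2D^2_u+(\alpha-\alpha_1-\alpha_2)D^1_uD^2_u .
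\]
The linear map $L$ depends only on means given $G$. It sends $Y^0$, $D^1$, $D^2$, and $D^1D^2$
to $0$, $1$, $\Gamma$, and $P(G^2\le t\mid G^1=g^1)$. \qed

\subsection{Proof of Theorem \ref{thm:first}}

Sum Assumption~\ref{ass:pt} over $a<u\le t$:
\[
\E[Y^0_t\mid X,A]=\E[Y^0_a\mid X,A]+\E[Y^0_t-Y^0_a\mid X,N].
\]
Every outcome on the right is dated before its unit's first event. By
Assumption~\ref{ass:na}, the right side equals $\E[Y_a\mid X,A]+m(X)$. Averaging over $A$ and
subtracting from $\E[Y_t\mid A]$ gives $ATT=ATT_{or}$. Omitting $X$ from this argument gives
the claim for $ATT_{unc}$.

\bigskip

Next, $w=\one_N\,P(A\mid X)/P(N\mid X)$. By Assumption~\ref{ass:ov}, $w$ is bounded and
$\E[w\mid X]=P(A\mid X)$. Hence $\E[w]=P(A)$ and $\E[\omega\mid X]=0$. Also,
$\E[w(\Delta Y-m(X))\mid X]=0$ by the definition of $m$. Therefore
\[
ATT_{ipw}-ATT_{dr}=\E[\omega\,m(X)]=0,\qquad
ATT_{or}-ATT_{dr}=\frac{\E[w(\Delta Y-m(X))]}{P(A)}=0. \tag*{\qedsymbol}
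\]

\subsection{Proof of Theorem \ref{thm:main}}

If $t<g^2$, the claim is \eqref{eq:between}. Otherwise $g^e\le b<g^\ell\le t$. Average
Assumption~\ref{ass:pte} over $C$:
\[
ATT^e(g,t)=ATT^e(g,b)+\E[ATT^e(G,t)-ATT^e(G,b)\mid C].
\]
Every effect on the right is dated on or after its cohort's event $e$ and before its event
$\ell$. By \eqref{eq:between}, we may replace $ATT^e$ there by $ATT=ATT_{id}$. If $e=1$, the
equation now reads $ATT^1=ATT^{imp}_{id}$. If $e=2$, it reads $ATT^2=ATT-ATT^{did}_{id}$, so
$ATT^1=ATT^{did}_{id}$ by Assumption~\ref{ass:add}. \qed

\section{Correspondence with the Original Statements}\label{app:match}

\paragraph{Assumptions.}
Tsai's Assumption 1 is built into the definition of $G$, and Tsai's Assumption 2 (random
sampling) is not needed. My Assumptions \ref{ass:na}, \ref{ass:pt}, \ref{ass:pte}, and
\ref{ass:add} are instances of Tsai's Assumptions 3, 5, 7, and 8. The two equations in Tsai's
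Assumption 7 are the cases $e=2$ and $e=1$. Tsai's Assumption 6 bounds
$P(G^d=s^d\mid X,\ G^{3-d}=s^{3-d},\ G^d=s^d\text{ or }G^d>t)$ by $1-\epsilon$, which gives
\[
P(G=s\mid X)\le\epsilon^{-1}P(G^d>t,\ G^{3-d}=s^{3-d}\mid X).
\]
(For $s^d>t$ this is trivial.) Applying it with $d=1$ and then with $d=2$ yields my
Assumption~\ref{ass:ov}:
\[
P(A\mid X)\le\epsilon^{-1}\sum_{r>t}P(G=(r,g^2)\mid X)\le\epsilon^{-2}P(N\mid X).
\]

\paragraph{Reading of the statements.}
In four places the printed statements need interpretation, and I follow the original proofs.
\begin{enumerate}
\item Equations \eqref{eq:imp} and \eqref{eq:did} are the formulas proved in Tsai's appendix.
The weight tables in the main text have index misprints. In particular, the imputation table
puts the unit weight at $t$ rather than at $g^2-1$, which would give $13$ rather than $2$ in
Section~\ref{sec:example}.
\item The printed index sets omit the last-treated cohorts. These serve as controls in the
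original proofs, so I take the assumptions and the averages to include them.
\item The condition $G^1_{g^1}=0,\ G^2_{g^2}=0$ on first-stage controls is read as $G\ne g$,
which is automatic on $N$. The original proof reads it this way when matching the control
group of CS.
\item The claim for $ATT_{unc}$ in Theorem~\ref{thm:first} requires parallel trends without
covariates, as Tsai notes when deriving it. Likewise, the hypothesis $L(Y^0)=0$ in
Theorem~\ref{thm:bias} is used in the last step of the original proof.
\end{enumerate}

\end{appendices}
\end{document}
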